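# Replicator Dynamics with Distributed Delays: An Exact Criterion for Convergence in All Doubly Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without delay, the replicator dynamics converges in every game with a symmetric payoff matrix. In this paper, we determine which random delays preserve this property, when all strategies share one delay distribution of finite variance. Every solution of every such game converges if and only if two conditions hold: the Fourier transform of the distribution takes no nonzero imaginary value, and its product with some nonzero Lévy exponent is real. Otherwise, some finite symmetric game has a nonconstant periodic solution, whose stability we do not study. Gamma delays preserve convergence exactly when their shape parameter is at most one, and single-server queueing delays of finite variance always do. A fixed delay incurred with probability $p$ preserves convergence exactly when $p\le 1/3$, although no Hopf bifurcation is possible for $p\le 1/2$.

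## I. INTRODUCTION

The replicator dynamics [1] describes how the strategies of a large population spread according to their payoffs. Its behavior is simplest in doubly symmetric games, those whose payoff matrix is symmetric. This class contains the selection equation of population genetics, linear congestion games and, after a normalization, all two-strategy games. By Fisher's fundamental theorem, the mean payoff increases in these games [2]. Moreover, every solution converges to a rest point, whatever the number of strategies and the size of the payoffs [3], [4].

Payoffs are often received late, and convergence may then be lost. In [5], the authors found the fixed delay at which a mixed evolutionarily stable strategy (ESS) becomes unstable. In [6], social and biological delays were compared, and in [7] the resulting Hopf bifurcations were analyzed. In [8], the authors considered random delays in two-strategy games. They computed the critical parameters and approximated the limit cycles for Dirac, uniform, Gamma and discrete distributions. They also found two cases without any bifurcation: the exponential distribution, and a delay incurred with probability $p\le1/2$. This raises a global question. Which delay distributions can never prevent convergence?

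Sufficient conditions are known for related equations. In [9], the authors studied a scalar equation with a convex memory kernel, and found that a linear kernel is an exception which allows periodic solutions. Positive definite kernels are treated in [10]. In control theory, monotone feedback is handled by the multipliers of Popov, O'Shea, Zames and Falb [11]–[13]. In [14], the authors used duality to show that the discrete-time multiplier test for robust stability is exact when the feedback may have any dimension. We borrow from these works the use of multipliers and of duality.

In this work, we answer the question for all doubly symmetric games and all delay distributions of finite variance common to the strategies. The matrix may be indefinite and arbitrarily large, so the multiplier has to cancel the phase of the delay exactly, with no stability margin. We show that such a multiplier, together with the absence of imaginary characteristic roots, forces every solution to converge to a single rest point. When either condition fails, we construct a finite game with an exact periodic solution. We know of no earlier necessary and sufficient condition of this kind for the replicator dynamics.

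The criterion differs from the one suggested by bifurcation analysis. For the discrete delays of [8], its threshold is $1/3$ instead of $1/2$. For Dirac and uniform delays, we also show that the critical values of [8] give the optimal bounds on the size of the payoffs for convergence with any number of strategies.

Section II fixes the notation. Section III introduces the delays and states the criterion. Section IV applies it to several distributions, and Section V concludes. The longer proofs are in the Appendix.

## II. DOUBLY SYMMETRIC GAMES

We consider $n$ strategies and a real symmetric $n\times n$ payoff matrix $A$. The state $x$ belongs to the simplex $\Delta$ of probability vectors. The excess payoff of strategy $i$ is
$$r_i(x)=(Ax)_i-x\cdot Ax .$$
A state $u$ is a *rest point* if $u_ir_i(u)=0$ for all $i$, and a Nash equilibrium if $r_i(u)\le0$ for all $i$. We measure the payoffs by
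$$\|A\|=\max\Big\{|w\cdot Aw| : |w|=1,\ \sum_i w_i=0\Big\},$$
where $|\cdot|$ is the Euclidean norm. The game is *concave* if $w\cdot Aw\le0$ whenever $\sum_iw_i=0$. A game with an interior ESS is concave.

Adding a constant to a column of $A$ changes no payoff difference. Hence every two-strategy game can be made doubly symmetric.

## III. REPLICATOR DYNAMICS WITH DISTRIBUTED DELAYS

Let $\tau\ge0$ be a random delay with law $\mu$. Throughout the paper, $\mathbb E\tau^2<\infty$. We write
$$(\mu*f)(t)=\mathbb E f(t-\tau),\qquad \hat\mu(\omega)=\mathbb E e^{-i\omega\tau},\qquad \bar x=\mu*x .$$
As in [8], payoffs are averaged over the delay, which gives
$$\dot x_i(t)=x_i(t)\big((A\bar x(t))_i-x(t)\cdot A\bar x(t)\big),\qquad t\ge0. \tag{1}$$
Each continuous history $(-\infty,0]\to\Delta$ determines a unique solution. We call $\mu$ *harmless* if, for every $n$ and every symmetric $A$, every solution of (1) converges to a rest point. Since $A$ is arbitrary, this property is unchanged when $\tau$ is multiplied by a positive constant.

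A *Lévy exponent* is a function
$$\Psi(\omega)=\kappa+ib\omega+a\omega^2+\int\Big(1-e^{i\omega s}+\frac{i\omega s}{1+s^2}\Big)\Pi(ds), \tag{2}$$
where $\kappa,a\ge0$, $b\in\mathbb R$, and $\Pi$ is a nonnegative measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,s^2)\,\Pi(ds)<\infty$. We consider two conditions:

- **(C1)** There is a Lévy exponent $\Psi\not\equiv0$ such that $\Psi(\omega)\hat\mu(\omega)$ is real for all $\omega\in\mathbb R$.
- **(C2)** If $\operatorname{Re}\hat\mu(\omega)=0$, then $\hat\mu(\omega)=0$.

A pure drift $\Psi=ib\omega$ never satisfies (C1), because $\operatorname{Re}\hat\mu>0$ near $0$.

Condition (C2) is the linear one. At a rest point $u$, the characteristic roots transverse to its face are real. The others solve $\lambda=c\,\mathbb Ee^{-\lambda\tau}$, where $c$ is an eigenvalue of $(\operatorname{diag}u-uu^{\top})A$ and is therefore real. Thus (C2) says that no doubly symmetric game has a nonzero imaginary characteristic root.

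Finally, a *profile* of period $T$ is a smooth, odd, $T$-periodic function $f$ such that $\mu*f$ attains its minimum only on $T\mathbb Z$ and $(\mu*f)''(0)>0$.

**Theorem 1.** *Let $\mu$ have finite variance. The following statements are equivalent:*

1. *$\mu$ is harmless.*
2. *Equation (1) has no nonconstant periodic solution in any doubly symmetric game.*
3. *$\mu$ has no profile.*
4. *$\mu$ satisfies (C1) and (C2).*

*If they hold, every solution with $x(0)$ in the interior of $\Delta$ converges to a Nash equilibrium. If they fail, there is a symmetric circulant game with a nonconstant interior periodic solution.*

*Proof.* See the Appendix. ∎

The theorem gives a certificate for each answer: a Lévy exponent when $\mu$ is harmless, and a profile when it is not. The idea is to average over time the relative entropy between $x(t-h)$ and $x(t)$. As a function of $h$, this average is minimal at $h=0$. Because $A$ is symmetric, it equals $\mu*f$ plus a constant, with $f$ odd. Lévy exponents are the objects dual to such functions.

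The same method gives conditions that depend on the game. They are of the positive-kernel and Popov types [10], [11].

**Proposition 1.** *Let $A$ be symmetric and let $\mu$ have finite variance. Every solution of (1) converges to a rest point in each of the following cases:*

*(a) The game is concave and $\operatorname{Re}\hat\mu>0$ on $\mathbb R$.*

*(b) For some $\eta\in\mathbb R$,*
$$\|A\|\,\sup_{\omega>0}\Big|\mathbb E\Big[\frac{\sin\omega\tau}{\omega}-\eta\cos\omega\tau\Big]\Big|<2 .$$

*Proof.* See the Appendix. ∎

## IV. APPLICATION TO DELAY DISTRIBUTIONS

### A. Dirac and Uniform Distributions

Let $\tau_0>0$. If $\tau=\tau_0$, then $\hat\mu(\pi/2\tau_0)=-i$. If $\tau$ is uniform on $[0,\tau_0]$, then $\hat\mu(\pi/\tau_0)=-2i/\pi$. Neither law is harmless, and the next proposition shows how much delay can be tolerated.

**Proposition 2.** *Let $A$ be symmetric, of any size. Every solution of (1) converges to a rest point if $\tau=\tau_0$ and $\|A\|\tau_0<\pi$, or if $\tau$ is uniform on $[0,\tau_0]$ and $\|A\|\tau_0<\pi^2$. Neither constant can be increased.*

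*Proof.* Let $\phi(s)=\frac{\sin s}{s}-\frac4{\pi^2}\cos s$. On $(0,\pi)$,
$$\phi'(s)=\sin s\,\Big(\frac4{\pi^2}-\frac{1-s\cot s}{s^2}\Big).$$
The function $(1-s\cot s)/s^2=\sum_{j\ge1}2/(j^2\pi^2-s^2)$ is increasing and equals $4/\pi^2$ at $\pi/2$. Since $\phi(0)$ and $\phi(\pi)$ are positive, $0<\phi\le\phi(\pi/2)=2/\pi$ on $[0,\pi]$. For $s\ge\pi$, we have $\phi^2\le\pi^{-2}+16\pi^{-4}<4\pi^{-2}$. Hence $|\phi|\le2/\pi$ everywhere.

We apply Proposition 1(b) with $\eta=4\tau_0/\pi^2$. In the Dirac case, the expectation equals $\tau_0\phi(\omega\tau_0)$, whose modulus is at most $2\tau_0/\pi$. In the uniform case, with $s=\omega\tau_0/2$, it equals
$$\frac{\tau_0}{2}\Big(\phi(s)^2-\frac{16}{\pi^4}\cos^2s\Big),$$
whose modulus is at most $2\tau_0/\pi^2$.

For $n=2$ and $A=-\mathrm{Id}$, we have $\|A\|=1$, and the Hopf bifurcations of [8] occur at $\tau_0=\pi$ and $\tau_0=\pi^2$ respectively. This proves optimality. ∎

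### B. Gamma Distribution and Convex Densities

**Proposition 3.** *Let $\mu$ have finite variance, and consist of an atom $p_0\ge0$ at zero and a convex density on $(0,\infty)$. Then $\mu$ is harmless, except when $p_0=0$ and the density is piecewise linear with all its corners in some lattice $h\mathbb Z$. In that case it is not harmless.*

*In particular, a Gamma distribution with shape $k>0$ is harmless if and only if $k\le1$.*

*Proof.* The density can be written as $t\mapsto\int(s-t)_+\Pi(ds)$, where $\Pi\ge0$ is its second derivative and $\int s^2\,\Pi(ds)=2(1-p_0)$. Therefore
$$\Psi(\omega):=\omega^2\,\overline{\hat\mu(\omega)}=p_0\omega^2+\int(1-e^{i\omega s}+i\omega s)\,\Pi(ds)$$
is a Lévy exponent, and $\Psi\hat\mu=\omega^2|\hat\mu|^2$. So (C1) holds.

The real part of $\Psi$ vanishes at some $\omega\ne0$ exactly in the exceptional case. At such a point, $\Psi(\omega)=i\omega\int s\,\Pi(ds)\neq0$, so (C2) fails.

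A Gamma density with $k\le1$ is strictly convex. For $k>1$ and rate $\beta$, the transform $(1+i\omega/\beta)^{-k}$ is imaginary and nonzero at $\omega=\beta\tan(\pi/2k)$. ∎

The exception corresponds to the one found in [9] for a scalar equation.

### C. Discrete Delays

We now let $\tau=\tau_0>0$ with probability $p$, and $\tau=0$ otherwise.

**Proposition 4.** *This distribution is harmless if and only if $p\le1/3$. For every $p>1/3$, some doubly symmetric game has a nonconstant $3\tau_0$-periodic solution.*

*Proof.* We may take $\tau_0=1$. If $p\le1/3$, then
$$(2-2\cos\omega)\,\overline{\hat\mu(\omega)}=(1-p)(1-e^{-i\omega})+(1-3p)(1-e^{i\omega})+p(1-e^{2i\omega})$$
is a Lévy exponent, and its product with $\hat\mu$ is real. Moreover, $\operatorname{Re}\hat\mu\ge1-2p>0$. So (C1) and (C2) hold.

Let $p>1/3$. Choose a smooth, even, $3$-periodic function $B$ with values in $[0,1]$, vanishing at distance at least $1/3$ from $3\mathbb Z$. We also require that $B=1$ exactly on $3\mathbb Z$ and that $B''(0)<0$. The function $f(t)=B(t-1)-B(t+1)$ is odd, and
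$$(\mu*f)(t)=-pB(t)+(1-p)B(t-1)+(2p-1)B(t-2).$$
The three terms have disjoint supports, and $2p-1>-p$. Hence $f$ is a profile of period $3$, and Lemma 4 of the Appendix gives the periodic solution. ∎

Condition (C2) holds for all $p\le1/2$. Thus, for $1/3<p\le1/2$, periodic solutions exist although no rest point of any doubly symmetric game can undergo a Hopf bifurcation. For $p<1/2$, Proposition 1(a) shows that they occur only in games that are not concave, and so have no interior ESS.

### D. Queueing Delays

Suppose that $\tau=Z_1+\dots+Z_N$, where the $Z_j\ge0$ are i.i.d. and $N$ is independent of them, with $\mathbb P(N=j)=(1-q)q^j$ for $j\ge0$. Such a *geometric sum* describes the time lost in repeated attempts. The stationary waiting time of a stable first-come, first-served GI/G/1 queue is also of this form, the $Z_j$ being ladder heights [15, Ch. XII].

**Proposition 5.** *Every geometric sum with finite variance is harmless.*

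*Proof.* The function
$$\frac1{\hat\mu(\omega)}=1+\frac q{1-q}\,\mathbb E\big(1-e^{-i\omega Z_1}\big)$$
is a Lévy exponent with positive real part. This gives (C1) and (C2). ∎

### E. Half-Normal Distribution

A decreasing density with $\operatorname{Re}\hat\mu>0$ need not be harmless.

**Proposition 6.** *The law of the absolute value of a standard normal variable satisfies (C2) but is not harmless.*

*Proof.* Here $\operatorname{Re}\hat\mu=e^{-\omega^2/2}$, and $|\operatorname{Im}\hat\mu|\sim\sqrt{2/\pi}/\omega$ as $\omega\to\infty$. Suppose that $\Psi\hat\mu$ is real, so that
$$\operatorname{Re}\Psi\,\operatorname{Im}\hat\mu=-\operatorname{Im}\Psi\,\operatorname{Re}\hat\mu .$$
Since $\Psi=O(\omega^2)$, it follows that $\operatorname{Re}\Psi\to0$. Averaging $\operatorname{Re}\Psi$ over $[0,R]$ and using Fatou's lemma gives $\kappa=a=0$ and $\Pi=0$. So $\Psi$ is a pure drift, and (C1) fails. ∎

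## V. CONCLUSIONS

We characterized the delay distributions of finite variance under which the replicator dynamics converges in all doubly symmetric games. The absence of Hopf bifurcations is necessary but not sufficient. The missing condition is that a Lévy exponent cancel the phase of the delay. When the criterion fails, the games we construct may have many strategies, and we have not determined whether their periodic solutions can be made attracting. This question remains open, as do the cases of infinite variance and of strategy-dependent distributions.

## APPENDIX

In Theorem 1, the implication $1\Rightarrow2$ is immediate. Subsections A–C prove $4\Rightarrow1$, Subsection D proves $3\Rightarrow4$, and Subsection E proves $2\Rightarrow3$. The letters $C,c$ denote positive constants that may change from line to line. Quotients by powers of $\omega$ are extended to $\omega=0$ by continuity whenever possible.

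For a solution of (1), the variance of the payoffs is
$$I(t)=\sum_ix_i\big((A\bar x)_i-x\cdot A\bar x\big)^2=\dot x\cdot A\bar x .$$
Since $x_i\le1$, we have $|\dot x|^2\le I$. The support $S$ of $x(t)$ is constant for $t\ge0$, and $\frac d{dt}\log x_i$ is bounded for $i\in S$.

To a Lévy exponent (2) we associate the operator
$$\mathcal Lf(h)=\kappa f(h)+bf'(h)-af''(h)-\int\Big(f(h+s)-f(h)-\frac{s f'(h)}{1+s^2}\Big)\Pi(ds).$$
It acts on $C^2$ functions that are bounded together with their first two derivatives. It commutes with translations, and $\mathcal Le^{i\omega h}=\Psi(\omega)e^{i\omega h}$.

### A. Integrable Variance Implies Convergence

**Lemma 1.** *If $\int_0^\infty I\,dt<\infty$, then $x(t)$ converges to a rest point. If $x(0)$ is interior, the limit is a Nash equilibrium.*

*Proof.* Since $\dot x\in L^2(0,\infty)$, we have $x(t+s)-x(t)\to0$ for each fixed $s$. Hence $\bar x(t)-x(t)\to0$.

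Let $\Omega$ be the set of limit points of $x(t)$. If $t_k\to\infty$ and $x(t_k)\to u$, then $I(t_k+s)\to\sum_iu_ir_i(u)^2$ for each $s$. As $\int_0^1I(t_k+s)\,ds\to0$, the point $u$ is a rest point.

Let $J(u)=\{i:r_i(u)\ne0\}$, and choose $u\in\Omega$ maximizing $|\operatorname{supp}u|+|J(u)|$. Write $J=J(u)$. Take a small closed ball $U$ centered at $u$ on which $x_i\ge c$ for $i\in\operatorname{supp}u$, and $|r_j(x)|\ge c$ for $j\in J$. By maximality, every $v\in\Omega\cap U$ has the same support as $u$, and $J(v)=J$. By the symmetry of $A$,
$$u\cdot Au=v\cdot Au=u\cdot Av=v\cdot Av .$$
Consequently, $(A(u-v))_i=r_i(u)-r_i(v)=0$ for $i\notin J$.

Suppose that $x(t)$ does not converge to $u$. After shrinking $U$, there are times $t_k<s_k$, with $t_k\to\infty$, such that
$$x(t_k)\to u,\qquad x([t_k,s_k])\subset U,\qquad x(s_k)\to v\ne u .$$
On these intervals, $x_j\le CI$ for $j\in J$ and large $k$. Therefore, for $j\in J$,
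$$\int_{t_k}^{s_k}\bar x_j\,dt\le C\int_{t_k}^{s_k}I\,dt+\mathbb E\int_{t_k-\tau}^{t_k}x_j\,dt\longrightarrow0 .$$
The last term tends to zero by dominated convergence, because $u_j=0$ and $\mathbb E\tau<\infty$.

Let $\ell(t)=\sum_{i\in\operatorname{supp}u}(u_i-v_i)\log x_i(t)$. Then
$$\dot\ell=(u-v)\cdot A\bar x=\sum_{j\in J}(A(u-v))_j\,\bar x_j ,$$
so $\ell(s_k)-\ell(t_k)\to0$. However, this difference tends to $\sum_{i\in\operatorname{supp}u}(u_i-v_i)\log(v_i/u_i)<0$. The contradiction shows that $x(t)\to u$.

Finally, if $r_i(u)>0$ and $x_i(0)>0$, then $x_i$ grows exponentially, which is impossible. ∎

### B. Solutions with Nonintegrable Variance

**Lemma 2.** *Suppose that $\int_0^\infty I\,dt=\infty$. Then there are a function $D\in C^3(\mathbb R)$ and finite even measures $\sigma$ (signed) and $\nu$ (nonnegative) with the following properties.*

*(a) $|\sigma|\le\|A\|\nu$. If the game is concave, then $\sigma\le0$.*

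*(b) $D(0)=D'(0)=0$, and*
$$D''(0)=\int\frac{\operatorname{Im}\hat\mu(\omega)}{\omega}\,\sigma(d\omega)=1,\qquad D'''(h)=\int e^{i\omega h}\hat\mu(\omega)\,\sigma(d\omega).$$

*(c) For all $h$,*
$$D(h)\ge2\int\frac{1-\cos\omega h}{\omega^2}\,\nu(d\omega).$$

*(d) The functions $D,D',D''$ are bounded, and*
$$\lim_{R\to\infty}\frac1{2R}\int_{-R}^RD=\mathbb ED(\tau)>0 .$$
*Moreover, $\nu(\{0\})=0$ and $2\int\omega^{-2}\,\nu(d\omega)\le\mathbb ED(\tau)$.*

*Proof.* **Step 1: an entropy identity.** For $L>0$, let $N=\int_0^LI\,dt$ and $z(t)=x(\max(0,\min(t,L)))$. The $O(\cdot)$ terms below are uniform in $L$. Let
$$K(u,v)=\sum_{i\in S}u_i\log\frac{u_i}{v_i},\qquad D_L(h)=\int_0^LK(z(t-h),z(t))\,dt .$$
For $0<t<L$, equation (1) gives almost everywhere
$$(\partial_t+\partial_h)K(z(t-h),z(t))=(z(t)-z(t-h))\cdot A\bar x(t).$$
The functions $\log z_i$, $i\in S$, are uniformly Lipschitz, so $K(z(t-h),z(t))=O(|h|)$. Integrating in $t$, we get
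$$D_L'(h)=G_L(h)+O(|h|),\qquad G_L(h)=\int_0^L(z(t)-z(t-h))\cdot A\bar x(t)\,dt .$$
We have $G_L(0)=0$ and $G_L'(h)=\int_0^L\dot z(t-h)\cdot A\bar x(t)\,dt$. In particular, $G_L'(0)=N$.

On $[0,L]$, we have $|\bar x(t)-(\mu*z)(t)|\le C\,\mathbb P(\tau>t)$, which is integrable. Also, $\dot z(\cdot-h)$ is bounded and supported in $[h,L+h]$. Hence
$$G_L'(h)=(\mu*g_L)(h)+O(1+|h|),\qquad g_L(h)=\int_{\mathbb R}\dot z(t)\cdot Az(t+h)\,dt. \tag{3}$$

Let $\xi$ be the unitary Fourier transform of $\dot z$. Since $A$ is symmetric, $\xi^*A\xi$ is real and even, and $g_L(0)=\frac12[z\cdot Az]_0^L=O(1)$. Plancherel's formula, applied to $g_L'$, gives
$$g_L(h)=O(1)+\int\frac{\sin\omega h}{\omega}\,\xi^*A\xi\,d\omega. \tag{4}$$

Pinsker's inequality gives $K(u,v)\ge\frac12\|u-v\|_1^2$. This is at least $|u-v|^2$, because the coordinates of $u-v$ sum to zero. Thus
$$D_L(h)\ge2\int\frac{1-\cos\omega h}{\omega^2}\,|\xi|^2\,d\omega-O(|h|). \tag{5}$$

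**Step 2: the limit.** We have $\int|\xi|^2\le N$ and $|\xi^*A\xi|\le\|A\|\,|\xi|^2$. Along a sequence $L\to\infty$, the measures $N^{-1}\xi^*A\xi\,d\omega$ and $N^{-1}|\xi|^2d\omega$ therefore converge vaguely to measures $\sigma$ and $\nu$ satisfying (a).

The kernels in (4) and (5) are continuous and vanish as $|\omega|\to\infty$. Since $N\to\infty$, we obtain
$$\frac{g_L(h)}N\longrightarrow g(h):=\int\frac{\sin\omega h}{\omega}\,\sigma(d\omega),$$
with $|g_L(h)|/N\le C(1+|h|)$. By (3) and dominated convergence, $D_L/N$ converges to the function $D$ defined by
$$D(0)=D'(0)=0,\qquad D''=\mu*g .$$
The equality $G_L'(0)=N$ gives $D''(0)=1$. This proves (b), and (5) gives (c). In particular, $D\ge0$.

**Step 3: boundedness.** The function $g$ is odd and Lipschitz, so
$$D''(h)+D''(-h)=\mathbb E\,[\,g(h-\tau)-g(h+\tau)\,]$$
is bounded. It follows that $D(h)+D(-h)\le Ch^2$, and hence $0\le D(h)\le Ch^2$. We also have $|D''|\le C(1+|h|)$ and $|D'|\le C(1+h^2)$.

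Since $\mathbb E\tau^2<\infty$, the function $Q(h)=\mathbb ED(h+\tau)$ is finite and twice differentiable. If $\tau'$ is an independent copy of $\tau$, then $Q''(h)=\mathbb Eg(h+\tau-\tau')$, which is odd. Therefore
$$Q(h)+Q(-h)=2Q(0),\qquad 0\le Q\le2Q(0). \tag{6}$$
If $Q(0)$ were zero, then $Q$, and hence $D$, would vanish identically. So $Q(0)>0$.

Choose $R_0$ with $\mathbb P(\tau\le R_0)\ge1/2$. Then
$$\int_h^{h+1}D\le2\int_{h-R_0}^{h+1}Q\le C .$$
As $D'''$ is bounded, the quadratic Taylor polynomial of $D$ at $h$ has bounded $L^1$ norm on $[h,h+1]$. Its coefficients $D(h)$, $D'(h)$ and $D''(h)/2$ are therefore bounded uniformly in $h$.

The averages of $D$ and $Q$ over $[-R,R]$ differ by at most $\|D\|_\infty\mathbb E\tau/R$, and the average of $Q$ is $Q(0)$ by (6). Finally, averaging (c) over $[-R,R]$ and applying Fatou's lemma gives the assertions on $\nu$. ∎

### C. Proof That (C1) and (C2) Imply Convergence

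By Lemma 1, it suffices to exclude $\int_0^\infty I\,dt=\infty$. Suppose that this holds, and take $D,\sigma,\nu$ from Lemma 2. Let $\mathcal L$ be the operator associated with the exponent in (C1). The function $H=\mathcal LD$ is bounded and continuous.

For an even $\chi\in C_c^\infty(\mathbb R)$, Lemma 2(b) gives
$$(H*\chi)'''(h)=\int e^{i\omega h}\,\Psi(\omega)\hat\mu(\omega)\hat\chi(\omega)\,\sigma(d\omega).$$
The function $\Psi\hat\mu$ is real, and its values at $\pm\omega$ are conjugate, so it is even. Hence the right side is even in $h$. The even part of $H*\chi$ thus has zero third derivative and, being bounded, is constant. Letting $\chi$ approach the Dirac mass, we get
$$H(h)+H(-h)=2H(0).$$

We average this identity over $[-R,R]$ and let $R\to\infty$. The terms of $\mathcal LD$ other than $\kappa D$ are derivatives or differences of bounded functions. Their averages tend to zero, by dominated convergence in the integral against $\Pi$. Hence $H(0)=\kappa\,\mathbb ED(\tau)$. On the other hand, $H(0)=-a-\int D\,d\Pi$ by Lemma 2(b). Therefore
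$$a+\int D\,d\Pi+\kappa\,\mathbb ED(\tau)=0 .$$

All three terms are nonnegative. Thus $a=\kappa=0$, and $D$ vanishes on the support of $\Pi$. Since $\Psi$ is not a pure drift, $\Pi\ne0$. By Lemma 2(a), (c) and (d), the measure $\sigma$ is carried by $Z\setminus\{0\}$, where
$$Z=\{\omega: e^{i\omega s}=1\text{ for all }s\in\operatorname{supp}\Pi\}.$$

We claim that $\hat\mu$ is real at every $\omega_0\in Z\setminus\{0\}$. If such a point exists, then $\Pi$ is carried by a lattice and is finite. So, for some real $b'$,
$$\Psi(\omega)=ib'\omega+\int(1-e^{i\omega s})\,\Pi(ds).$$

- If $b'\ne0$, then $ib'\omega_0\hat\mu(\omega_0)$ is real. Hence $\operatorname{Re}\hat\mu(\omega_0)=0$, and (C2) gives $\hat\mu(\omega_0)=0$.
- If $b'=0$, then $\Psi(\omega_0+\varepsilon)=\Psi(\varepsilon)\ne0$ for small $\varepsilon\ne0$. By (C1), the ratio $\hat\mu(\omega_0+\varepsilon)/\hat\mu(\varepsilon)$ is real. Letting $\varepsilon\to0$ shows that $\hat\mu(\omega_0)$ is real.

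The claim implies that $\int\omega^{-1}\operatorname{Im}\hat\mu\,d\sigma=0$, which contradicts Lemma 2(b). ∎

### D. Existence of a Profile

**Lemma 3.** *If (C1) or (C2) fails, then $\mu$ has a profile.*

*Proof.* If (C2) fails, then $\hat\mu(\omega_0)=i\beta$ for some $\omega_0>0$ and some real $\beta\ne0$. The function $f(t)=-\beta\sin\omega_0t$ satisfies $\mu*f=-\beta^2\cos\omega_0t$, so it is a profile.

It remains to show that (C1) holds when there is no profile.

**Step 1: a fixed period.** Let $\mathcal P$ be the space of odd real trigonometric polynomials of period $T$. Let $\mathcal P_0$ be the subspace on which $(\mu*f)'(0)=0$. For $f\in\mathcal P_0$, the quotient
$$q_f(s)=\frac{(\mu*f)(s)-(\mu*f)(0)}{1-\cos(2\pi s/T)}$$
extends continuously to the circle $\mathbb R/T\mathbb Z$. No $q_f$ is strictly positive, since $f$ would then be a profile. By the Hahn–Banach and Riesz theorems, there is a probability measure $m$ on the circle with $\int q_f\,dm=0$ for all $f\in\mathcal P_0$.

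We identify the circle with $(-T/2,T/2]$ and set
$$\kappa_T=0,\qquad a_T=\Big(\frac T{2\pi}\Big)^2m(\{0\}),\qquad \Pi_T(ds)=\frac{m(ds)}{1-\cos(2\pi s/T)}\quad(s\ne0).$$
For any drift $b_T$, the associated operator satisfies $\mathcal L_T(\mu*f)(0)=0$ on $\mathcal P_0$. On $\mathcal P$, this linear functional is therefore a multiple of $(\mu*f)'(0)$. We choose $b_T$ so that it vanishes on all of $\mathcal P$. Taking $f=\sin\omega t$, we find that the nonzero exponent $\Psi_T$ satisfies
$$\operatorname{Im}\big(\Psi_T(\omega)\hat\mu(\omega)\big)=0,\qquad\omega\in\tfrac{2\pi}T\mathbb Z. \tag{7}$$

**Step 2: large periods.** Let $\lambda_T=2a_T\delta_0+\frac{s^2}{1+s^2}\Pi_T$. We rescale $\Psi_T$ so that $|b_T|+\lambda_T(\mathbb R)=1$. Along a sequence $T\to\infty$, we have $b_T\to b$, and $\lambda_T\to\lambda$ weakly on the compact space $\mathbb R\cup\{\infty\}$.

Define $\Psi$ by (2), with drift $b$ and with
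$$\kappa=\lambda(\{\infty\}),\qquad a=\tfrac12\lambda(\{0\}),\qquad \Pi(ds)=\frac{1+s^2}{s^2}\,\lambda(ds)\ \text{ on }\mathbb R\setminus\{0\}.$$
These parameters are not all zero, so $\Psi\not\equiv0$. Let $\mathcal L$ be the associated operator.

For a real $\chi\in C_c^\infty(\mathbb R)$, put
$$\varphi(s)=\int\chi(\omega)\operatorname{Im}\big(\hat\mu(\omega)e^{i\omega s}\big)\,d\omega .$$
Since $\hat\mu\in C^2$, the functions $\varphi,\varphi',\varphi''$ are $O((1+s^2)^{-1})$. The Poisson summation formula gives
$$\varphi_T(s):=\sum_{k\in\mathbb Z}\varphi(s+kT)=\frac{2\pi}T\sum_{\omega\in\frac{2\pi}T\mathbb Z}\chi(\omega)\operatorname{Im}\big(\hat\mu(\omega)e^{i\omega s}\big).$$
By (7), $\mathcal L_T\varphi_T(0)=0$. Moreover, $\|\varphi_T-\varphi\|_{C^2[-T/2,T/2]}\to0$, and $\lambda_T$ is carried by this interval. Hence $\mathcal L_T\varphi(0)\to0$.

Now $\mathcal L_T\varphi(0)=b_T\varphi'(0)-\int\Phi\,d\lambda_T$, where
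$$\Phi(s)=\Big(\varphi(s)-\varphi(0)-\frac{s\varphi'(0)}{1+s^2}\Big)\frac{1+s^2}{s^2}.$$
This function is continuous on $\mathbb R\cup\{\infty\}$, with $\Phi(0)=\varphi''(0)/2$ and $\Phi(\infty)=-\varphi(0)$. Passing to the limit,
$$0=\mathcal L\varphi(0)=\int\chi\,\operatorname{Im}(\Psi\hat\mu)\,d\omega .$$
As $\chi$ is arbitrary, (C1) holds. ∎

### E. Construction of a Periodic Solution

**Lemma 4.** *Suppose that $\mu$ has a profile $f$ of period $T$. For every sufficiently large $n$, there is a symmetric circulant $n\times n$ matrix for which (1) has a nonconstant interior $T$-periodic solution.*

*Proof.* We work on $\mathbb T=\mathbb R/T\mathbb Z$, write $|t|$ for the distance to $0$, and put $\theta_j=jT/n$. We look for a solution of the form $x_j(t)=X(t-\theta_j)$.

Let $\eta>0$ be small and let $n>T/\eta$. Let $\mathcal X$ be the set of continuous functions $X\ge0$ on $\mathbb T$ such that
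$$\sum_{j=0}^{n-1}X(t-\theta_j)=1\ \text{ for all }t,\qquad\int_{\mathbb T}|t|\,m_X(dt)\le\eta .$$
Here $m_X=\frac nTX\,dt$ is a probability measure. The set $\mathcal X$ is closed and convex, and it contains $(1-n|t|/T)_+$. The constants below do not depend on $X$ or $n$.

**Step 1: centering.** Suppose first that $\operatorname{Re}\hat\mu(\omega_1)\ne0$ for some nonzero $\omega_1\in\frac{2\pi}T\mathbb Z$. Let $f_1(t)=\sin\omega_1t$, so that $(\mu*f_1)'(0)\ne0$. Define
$$\varepsilon(X)=-\frac{(\mu*f*m_X)'(0)}{(\mu*f_1*m_X)'(0)},\qquad f_X=f+\varepsilon(X)f_1 .$$
Since $(\mu*f)'(0)=0$, this is well defined for small $\eta$, and $|\varepsilon(X)|\le C\eta$.

If no such $\omega_1$ exists, convolution with $\mu$ maps odd functions on $\mathbb T$ to even ones. In that case we restrict $\mathcal X$ to its even elements and set $f_X=f$.

In both cases, $D_X=\mu*f_X*m_X$ satisfies
$$D_X'(0)=0,\qquad\|D_X-\mu*f\|_{C^2}\le C\eta .$$
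Since $f$ is a profile, we can fix $\eta<T/4$ so small that
$$D_X(t)-D_X(0)\ge c|t|^2\qquad(t\in\mathbb T,\ X\in\mathcal X). \tag{8}$$

**Step 2: the fixed point.** Let $f_X^n$ be the step function equal to $f_X(\theta_j+T/2n)$ on $[\theta_j,\theta_{j+1})$. It is odd almost everywhere, and $\|f_X^n-f_X\|_\infty\le C/n$. Its derivative is $\sum_jc_j\delta_{\theta_j}$, where
$$c_j=f_X(\theta_j+T/2n)-f_X(\theta_j-T/2n)=c_{-j}.$$
Define
$$Y=-n\,\mu*f_X^n*m_X,\qquad\mathcal F(X)(t)=\frac{e^{Y(t)}}{\sum_je^{Y(t-\theta_j)}} .$$
Then $|Y+nD_X|\le C$, and
$$Y'(t)=-\frac{n^2}T\sum_jc_j\,(\mu*X)(t-\theta_j). \tag{9}$$

For every $t$, some $j$ satisfies $|t-\theta_j|\le T/n$. As $D_X$ is uniformly Lipschitz, the denominator of $\mathcal F(X)$ is at least $e^{-nD_X(0)-C}$. Together with (8), this gives
$$\mathcal F(X)(t)\le Ce^{-cn|t|^2}.$$
The translates of $\mathcal F(X)$ by the $\theta_j$ sum to one. Splitting the integral at $|t|=\eta/2$, we get
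$$\int_{\mathbb T}|t|\,m_{\mathcal F(X)}(dt)\le\frac\eta2+Cn\,e^{-cn\eta^2/4}\le\eta$$
for large $n$. In the second case of Step 1, $Y$ and $\mathcal F(X)$ are even. Hence $\mathcal F$ maps $\mathcal X$ into itself.

For fixed $n$, the map $\mathcal F$ is continuous in the uniform norm, and its image is bounded in $C^1$ by (9). Schauder's theorem gives a fixed point $X$.

**Step 3: the game.** With the numbers $c_j$ of this fixed point, and indices taken modulo $n$, let
$$A_{jk}=-\frac{n^2}T\,c_{k-j},\qquad x_j(t)=X(t-\theta_j)=\frac{e^{Y(t-\theta_j)}}{\sum_ke^{Y(t-\theta_k)}} .$$
The matrix $A$ is symmetric and circulant. By (9), $Y'(t-\theta_j)=(A\bar x(t))_j$. Differentiating the expression for $x_j$ therefore gives (1).

This solution is interior and $T$-periodic. It is not constant, because a constant $X$ would give $\int|t|\,m_X(dt)=T/4>\eta$. ∎

This completes the proof of Theorem 1.

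### F. Proof of Proposition 1

Suppose that $\int_0^\infty I\,dt=\infty$, and take $D,\sigma,\nu$ from Lemma 2. The measure $\rho=-\omega^{-2}\sigma$ is finite, even and nonzero, and has no atom at $0$.

By Lemma 2(b), the difference $D'(h)-\int e^{i\omega h}\hat\mu\,d\rho$ is affine in $h$. It is bounded and has mean value zero, so it vanishes. Evaluating at $h=0$, we get
$$\int\mathbb E\cos\omega\tau\;\rho(d\omega)=0. \tag{10}$$
In case (a), we have $\rho\ge0$ and the integrand is positive, so (10) is impossible.

In case (b), let $F(h)=\int\omega^{-1}\sin\omega h\,\rho(d\omega)$. This function is odd, and
$$D(h)=\mathbb E\,[F(h-\tau)+F(\tau)].$$
Hence $\mathbb ED(\tau)=\mathbb EF(\tau)$. Let $M$ be the supremum in (b). By Lemma 2(a), (d) and (10),
$$2\int\frac{d\nu}{\omega^2}\le\int\mathbb E\Big[\frac{\sin\omega\tau}{\omega}-\eta\cos\omega\tau\Big]\rho(d\omega)\le M\|A\|\int\frac{d\nu}{\omega^2}.$$
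Since $M\|A\|<2$, this forces $\nu=0$ and then $\rho=0$, a contradiction.

In both cases $\int_0^\infty I\,dt<\infty$, and Lemma 1 gives convergence. ∎
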